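# A backtracking algorithm with nonsummable errors for contractive systems of multi-valued variational-like inclusions in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper has two aims. The first is to remove the summability conditions on the errors from a convergence theorem of Balooee, Postolache and Yao for systems of multi-valued variational inclusions. We work in arbitrary real Banach spaces, with general $(H,\eta)$-strongly monotone operators and Lipschitz data whose matrix of constants has spectral radius less than one. We keep their proximal iteration and change the rule that selects points from the multi-valued mappings. The new rule uses the constants of the problem, but no information about the errors. For a constant relaxation parameter, the iterates converge strongly to a solution if and only if the errors tend to zero. Under bounded errors they eventually stay near one fixed solution. An exact criterion is also proved for variable relaxation parameters with divergent sum. The second aim is to show that the rule has to be changed. Bounded variation is the exact condition on vanishing errors for the original rule, and errors of order $1/m$ can make every run of that rule diverge.

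*2020 Mathematics Subject Classification.* 47H04; 47H05; 47J22; 47J25; 49J40.

*Keywords.* System of multi-valued variational inclusions, $(H,\eta)$-proximal mapping, Nadler's technique, nonsummable errors, backtracking.

## 1. Introduction

Variational inclusions provide a common form for variational inequalities, complementarity problems and many equilibrium models. They are usually solved by passing to a fixed point problem for a resolvent or proximal mapping. This method was extended to $H$-monotone operators by Fang and Huang [6], to operators from a Banach space into its dual by Xia and Huang [17], and to the $(H,\eta)$-monotone operators of that setting by Lou et al. [8]. When the inclusion contains multi-valued Lipschitz terms, an algorithm must also select a point from each of them at every step. The customary choice is Nadler's [10]: select a point close to the preceding selection.

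Balooee, Postolache and Yao [2] combined these techniques for a system of extended multi-valued nonlinear variational inclusions (SEMNVI). Their main result, [2, Theorem 3.9], gives existence of a solution and strong convergence of an inexact iteration in $q$-uniformly smooth spaces. It assumes that a certain matrix $Q$ of constants has column sums less than one, and that the errors tend to zero and have bounded variation. A related system is treated by Nadler's technique in [1]. For existence, the passage from column sums to the spectral radius $\rho(Q)$ is well understood. It goes back to Perov [12], and multi-valued versions are known; see Zhukovskiy [18].

The condition on the errors is a more serious restriction. For a single-valued contraction, Ostrowski [11] showed that errors tending to zero do not affect convergence. A multi-valued contraction may have a continuum of fixed points, and small errors can push the iterates along this continuum forever. Reich and Zaslavski [14, 15] obtain convergence of inexact multi-valued iterations under summable errors. For errors that are merely small, the results we know of give approximate fixed points or shadowing by exact trajectories, as in Pilyugin and Rieger [13]. Neither conclusion makes the iterates converge. To our knowledge, no earlier selection rule gives convergence for every vanishing error sequence without further assumptions on the values or on the fixed points.

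We construct such a rule. Assume that the data satisfy the monotonicity and Lipschitz conditions (A1)–(A3) below and that $\rho(Q)<1$. The spaces are arbitrary real Banach spaces, and the multi-valued Lipschitz terms need only have nonempty closed values. Let $\alpha_m\in(0,1]$ be relaxation parameters with divergent sum, let $\xi^m$ be the errors, and put $w^0=0$, $w^{m+1}=(1-\alpha_m)w^m+\xi^m$. Our main result, Theorem 3.6, states that if $\{w^m\}$ is bounded, then for every run $\{z^m\}$ there is a solution $z^*$ with
$$\tfrac12\limsup_{m\to\infty}\|w^m\|\le\limsup_{m\to\infty}\|z^m-z^*\|\le C\limsup_{m\to\infty}\|w^m\|.$$
Here the norms are suitably weighted and $C$ does not depend on the errors. The iterates converge to a solution exactly when $w^m\to0$. For constant $\alpha_m$ this means $\xi^m\to0$. The rule makes one selection from each mapping per step, as in [2]. It requires knowledge of the constants of the problem and storage of a list of earlier iterates.

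Several ingredients have precedents. Returning to a stored point resembles the watchdog technique [3], and enlarging a radius after a failure resembles expanding truncations [4]. The proof that the list stabilizes follows the pattern of a finite injury argument [7]. Necessary and sufficient conditions on averaged noise are known in single-valued stochastic approximation [16].

Section 2 collects the definitions and some elementary lemmas. Section 3 contains the algorithm, the main theorem, its consequences for deterministic and random errors, and a rate of convergence. In Section 4 we return to the original selection rule, derive [2, Theorem 3.9] under weaker assumptions on the data, and prove that its condition of bounded variation cannot be relaxed.

## 2. Preliminaries and Basic Results

Let $E$ be a real Banach space with dual $E^*$. We write $CL(E)$ for the family of nonempty closed subsets of $E$, and $\widehat H$ for the Hausdorff distance, which may be infinite. A mapping $T$ with nonempty closed values is *$L$-Lipschitz* if $\widehat H(T(x),T(y))\le L\|x-y\|$ for all $x,y$.

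**Definition 2.1.** Let $\eta:E\times E\to E$, $H:E\to E^*$ and $M:E\rightrightarrows E^*$.

(i) $\eta$ is *$\sigma$-Lipschitz* if $\|\eta(x,y)\|\le\sigma\|x-y\|$ for all $x,y$.

(ii) $H$ is *$\eta$-monotone* if $\langle H(x)-H(y),\eta(x,y)\rangle\ge0$ for all $x,y$.

(iii) $M$ is *general $(H,\eta)$-strongly monotone with constant $\theta>0$* if $(H+\lambda M)(E)=E^*$ for every $\lambda>0$ and
$$\langle u-v,\eta(x,y)\rangle\ge\theta\|x-y\|^2\qquad\text{whenever }u\in M(x),\ v\in M(y).$$

The next lemma is [2, Theorem 2.15]. We include the proof because it shows that reflexivity is not needed.

**Lemma 2.2.** *If (i)–(iii) hold and $\lambda>0$, the proximal mapping $R^{H,\eta}_{M,\lambda}=(H+\lambda M)^{-1}:E^*\to E$ is single-valued and $\frac{\sigma}{\lambda\theta}$-Lipschitz.*

*Proof.* If $f\in(H+\lambda M)(x)$ and $g\in(H+\lambda M)(y)$, then
$$\lambda\theta\|x-y\|^2\le\langle f-g,\eta(x,y)\rangle\le\sigma\|f-g\|\,\|x-y\|.\qquad\square$$

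**Lemma 2.3** (Nadler [10]). *Let $A,B\in CL(E)$ with $\widehat H(A,B)<\infty$. For every $u\in A$ and $\varepsilon>0$ there is $v\in B$ with $\|u-v\|\le(1+\varepsilon)\widehat H(A,B)$.*

*Proof.* If $\widehat H(A,B)=0$, take $v=u$. Otherwise $\operatorname{dist}(u,B)<(1+\varepsilon)\widehat H(A,B)$. □

**Lemma 2.4.** *If $Q$ is a nonnegative square matrix and $\kappa>\rho(Q)$, there is a positive vector $v$ with $(Qv)_i<\kappa v_i$ for every $i$.*

*Proof.* The vector $v=\sum_{l\ge0}\kappa^{-l}Q^l\mathbf 1$ satisfies $Qv=\kappa(v-\mathbf 1)$. □

**Lemma 2.5.** *Let $\alpha_m\in(0,1]$ and $\sum_m\alpha_m=\infty$. If $g^{m+1}=(1-\alpha_m)g^m+\alpha_mh^m$ in $E$, then $\limsup\|g^m\|\le\limsup\|h^m\|$.*

*Proof.* For $m\ge c$ we have $\|g^m\|\le\|g^c\|\prod_{l=c}^{m-1}(1-\alpha_l)+\sup_{l\ge c}\|h^l\|$. Let $m\to\infty$ and then $c\to\infty$. □

## 3. Formulation, Existence of Solutions and Convergence Analysis

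Let $E_{i,1}$ and $E_{i,2}$ $(i=1,\dots,n)$ be real Banach spaces, and write $i'=n+1-i$. We are given elements $f_i\in E_{i,1}^*$, single-valued mappings
$$A_i:E_{i,1}\to E_{i,1}^*,\qquad p_i:E_{i,1}\to E_{i,1},\qquad g_i:E_{i',1}\to E_{i',1},$$
$$P_i:\prod_{j=1}^nE_{j',1}\to E_{i,1}^*,\qquad F_i:\prod_{j=1}^nE_{j,2}\to E_{i,1}^*,$$
and multi-valued mappings $S_i:E_{i',1}\to CL(E_{i',1})$, $T_i:E_{i,1}\to CL(E_{i,2})$ and $M_i:E_{i,1}\rightrightarrows E_{i,1}^*$. The SEMNVI of [2] asks for $x_i\in E_{i,1}$, $s_i\in S_i(x_{i'})$ and $t_i\in T_i(x_i)$ such that, for $i=1,\dots,n$,
$$f_i\in A_i(x_i-p_i(x_i))+P_i(g_1(s_1),\dots,g_n(s_n))+M_i(x_i)-F_i(t_1,\dots,t_n).\tag{1}$$

We make the following assumptions for all $i$ and $j$.

- **(A1)** $\eta_i:E_{i,1}\times E_{i,1}\to E_{i,1}$ is $\sigma_i$-Lipschitz, $H_i:E_{i,1}\to E_{i,1}^*$ is $\eta_i$-monotone and $\delta_i$-Lipschitz, and $M_i$ is general $(H_i,\eta_i)$-strongly monotone with constant $\theta_i$.
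- **(A2)** The mapping $x\mapsto A_i(x-p_i(x))$ is $\ell_i$-Lipschitz and $g_i$ is $\lambda_{g_i}$-Lipschitz. The mappings $P_i$ and $F_i$ are Lipschitz in the $j$th argument, with constants $\lambda_{P_{i,j}}$ and $\lambda_{F_{i,j}}$.
- **(A3)** $S_i$ and $T_i$ are Lipschitz with positive constants $\lambda_{S_i}$ and $\lambda_{T_i}$.

For parameters $\lambda_1,\dots,\lambda_n>0$, define $Q=(q_{ij})$ by
$$q_{ij}=\frac{\sigma_i}{\theta_i}\Big[\Big(\frac{\delta_i}{\lambda_i}+\ell_i\Big)\mathbf 1_{\{i=j\}}+\lambda_{P_{i,j'}}\lambda_{g_{j'}}\lambda_{S_{j'}}+\lambda_{F_{i,j}}\lambda_{T_j}\Big].$$
Throughout this section we assume (A1)–(A3) and
$$\rho(Q)<1.\tag{2}$$
Fix $\kappa\in(\rho(Q),1)$, put $\gamma=1-\kappa$, and take $v$ from Lemma 2.4. For $x=(x_i)$ and $z=(x,s,t)$ we use the norms
$$\|x\|=\max_i\frac{\|x_i\|}{v_i},\qquad\|z\|=\max\Big\{\|x\|,\ \max_i\frac{\|s_i\|}{\lambda_{S_i}v_{i'}},\ \max_i\frac{\|t_i\|}{\lambda_{T_i}v_i}\Big\}.$$
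Let $\Gamma$ be the set of all $z$ with $s_i\in S_i(x_{i'})$ and $t_i\in T_i(x_i)$ for every $i$. It is closed by (A3). Define $\Phi=(\Phi_1,\dots,\Phi_n)$ by
$$\Phi_i(z)=R^{H_i,\eta_i}_{M_i,\lambda_i}\Big[H_i(x_i)-\lambda_i\big(A_i(x_i-p_i(x_i))+P_i(g_1(s_1),\dots,g_n(s_n))-f_i-F_i(t)\big)\Big],$$
and call $d(z)=\|\Phi(z)-x\|$ the *residual* of $z$.

The existence part of the next proposition is the classical argument of [5, 10], carried out in a weighted norm.

**Proposition 3.1.**

(i) *A point $z$ solves (1) if and only if $z\in\Gamma$ and $d(z)=0$.*

(ii) *$\Phi$ is $\kappa_0$-Lipschitz for some $\kappa_0<\kappa$. Hence $d$ is $2$-Lipschitz and the solution set is closed.*

(iii) *For each $z\in\Gamma$ there is a solution $z^*$ with $\|z-z^*\|\le2d(z)/\gamma$.*

*Proof.* (i) Multiply (1) by $\lambda_i$, add $H_i(x_i)$, and use the definition of the proximal mapping.

(ii) By Lemma 2.2, (A1) and (A2),
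$$\|\Phi_i(z)-\Phi_i(\bar z)\|\le\frac{\sigma_i}{\theta_i}\Big[\Big(\frac{\delta_i}{\lambda_i}+\ell_i\Big)\|x_i-\bar x_i\|+\sum_j\lambda_{P_{i,j}}\lambda_{g_j}\|s_j-\bar s_j\|+\sum_j\lambda_{F_{i,j}}\|t_j-\bar t_j\|\Big].$$
The right side is at most $(Qv)_i\|z-\bar z\|$. Take $\kappa_0=\max_i(Qv)_i/v_i$.

(iii) Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)\kappa_0\le\kappa$. Starting from $z^0=z$, Lemma 2.3 and (A3) give $z^{l+1}\in\Gamma$ with $x^{l+1}=\Phi(z^l)$ and $\|z^{l+1}-z^l\|\le(1+\varepsilon)d(z^l)$. Then
$$d(z^{l+1})=\|\Phi(z^{l+1})-\Phi(z^l)\|\le\kappa\,d(z^l).$$
Thus $\sum_l\|z^{l+1}-z^l\|\le2d(z)/\gamma$, and the limit is a solution. □

Let $\alpha_m\in(0,1]$ with $\sum_m\alpha_m=\infty$, and let $\xi^m\in\prod_iE_{i,1}$ be the errors. Starting from any $z^0\in\Gamma$, we consider sequences $z^m=(x^m,s^m,t^m)\in\Gamma$ with
$$x^{m+1}=(1-\alpha_m)x^m+\alpha_m\Phi(z^m)+\xi^m.\tag{3}$$
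For $m\ge1$, the selections are made relative to a *reference index* $\pi(m)\in\{0,\dots,m-1\}$:
$$\begin{aligned}\|s_i^m-s_i^{\pi(m)}\|&\le(1+m^{-1})\,\widehat H\big(S_i(x_{i'}^m),S_i(x_{i'}^{\pi(m)})\big),\\ \|t_i^m-t_i^{\pi(m)}\|&\le(1+m^{-1})\,\widehat H\big(T_i(x_i^m),T_i(x_i^{\pi(m)})\big).\end{aligned}\tag{4}$$
Such selections exist by Lemma 2.3, and any of them may be used. Algorithm 3.4 of [2] is the case $\alpha_m\equiv\alpha$, $\pi(m)=m-1$, with its two error terms combined into $\xi^m$.

Our algorithm is a rule for choosing $\pi(m)$. It maintains a finite list of *checkpoints* $(a,r)$, where $a$ is the index of a stored iterate and $r>0$ is a radius. A checkpoint represents the guess that further iteration from $z^a$ will move the point by at most $r$. Errors can make a wrong guess appear correct, so checkpoints must be removable.

A *block* starting at an index $c$ ends at the least $b>c$ with $\sum_{l=c}^{b-1}\alpha_l\ge\gamma/4$. It uses $\pi(m)=c$ for $c<m\le b$. Let $N$ be the least positive integer with
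$$(1-\gamma^2/16)^N\le(\gamma/10)^4.\tag{5}$$

**Algorithm 3.2.** Put $c_0=0$, and let the list consist of the checkpoint $(0,1)$. Round $k=0,1,2,\dots$ begins when $z^{c_k}$ is known. Let $(a_k,r_k)$ be the last checkpoint in the list, and continue (3)–(4) as follows.

1. *Return.* Call $b$ *admissible* if either $b=c_k=a_k$, or $b>c_k$ and
$$\|x^{c_k+1}-x^{a_k}\|\prod_{l=c_k+1}^{b-1}(1-\gamma\alpha_l)\le4^{-k}.$$
Choose any admissible $b_k$, and use $\pi(m)=a_k$ for $c_k<m\le b_k$.

2. *Advance.* Perform $N$ consecutive blocks starting at $b_k$. Let $c_{k+1}$ be the end of the last one.

3. *Test.* The round *succeeds* if $\|z^{c_{k+1}}-z^{a_k}\|\le r_k$. In that case append $(c_{k+1},r_k/2)$ to the list. Otherwise delete $(a_k,r_k)$, and if this empties the list, insert $(c_{k+1},2r_k)$.

Every sufficiently large $b$ is admissible, so the algorithm is well defined, and $c_k\to\infty$. If $\alpha_m\equiv\alpha\ge\gamma/4$ and $b_k$ is always the least admissible index, it coincides with the algorithm of [2] until the first failure.

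For the analysis, put $y^m=\Phi(z^m)$, $d_m=d(z^m)$ and
$$w^0=0,\qquad w^{m+1}=(1-\alpha_m)w^m+\xi^m.\tag{6}$$
Subtracting (6) from (3) gives
$$x^{m+1}-w^{m+1}=(1-\alpha_m)(x^m-w^m)+\alpha_my^m.\tag{7}$$
By (4) and (A3), $\|z^m-z^{\pi(m)}\|\le(1+m^{-1})\|x^m-x^{\pi(m)}\|$. Fix $m_0\ge1$ with $(1+m_0^{-1})\kappa_0\le\kappa$. For $m\ge m_0$ we then have
$$\|z^m-z^{\pi(m)}\|\le2\|x^m-x^{\pi(m)}\|,\qquad\|y^m-y^{\pi(m)}\|\le\kappa\|x^m-x^{\pi(m)}\|.\tag{8}$$

Three estimates prepare the main theorem. The first shows that errors do not accumulate while the reference index is fixed.

**Lemma 3.3.** *Let $m_0\le c\le b$, and let $\|w^m\|\le\omega$ for $m\ge c$. Suppose that, for some index $a$, every $m$ with $c\le m<b$ satisfies $m=a$ or $\pi(m)=a$. Put $\Pi_m=\prod_{l=c}^{m-1}(1-\gamma\alpha_l)$. Then*
$$\|x^m-x^a\|\le\Pi_m\|x^c-x^a\|+\frac{1-\Pi_m}{\gamma}\,d_a+\frac{2\omega}{\gamma}\qquad(c\le m\le b).$$

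*Proof.* Let $D_m=\|x^m-w^m-x^a\|$. For $c\le m<b$, (8) gives $\|y^m-x^a\|\le\kappa(D_m+\omega)+d_a$. By (7),
$$D_{m+1}\le(1-\gamma\alpha_m)D_m+\alpha_m(d_a+\omega).$$
Induction yields $D_m\le\Pi_mD_c+(1-\Pi_m)(d_a+\omega)/\gamma$. Now use $\|x^m-x^a\|\le D_m+\omega$ and $D_c\le\|x^c-x^a\|+\omega$. □

**Lemma 3.4.** *Consider a block from $c\ge m_0$ to $b$, and let $\|w^m\|\le\omega$ for $m\ge c$. Then*
$$d_b\le\Big(1-\frac{\gamma^2}{16}\Big)d_c+\frac{8\omega}{\gamma},\qquad\|z^m-z^c\|\le3d_c+\frac{4\omega}{\gamma}\quad(c\le m\le b).$$

*Proof.* Apply Lemma 3.3 with $a=c$. Since $1-\Pi_m\le\gamma\sum_{l=c}^{m-1}\alpha_l$, we obtain
$$\|x^m-x^c\|\le d_c\sum_{l=c}^{m-1}\alpha_l+\frac{2\omega}{\gamma}.\tag{9}$$
The sum is less than $\gamma/4$ for $m<b$, and less than $1+\gamma/4$ for $m=b$. Together with (8), this proves the second assertion.

Put $\beta=1-\prod_{l=c}^{b-1}(1-\alpha_l)$. Then $1\ge\beta\ge1-e^{-\gamma/4}\ge\gamma/8$. By (7),
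$$x^b-w^b=(1-\beta)(x^c-w^c)+\beta\bar y,$$
where $\bar y$ is a convex combination of $y^c,\dots,y^{b-1}$. Hence
$$x^b-x^c=\beta(y^c-x^c)+\zeta,\qquad\zeta=\beta(\bar y-y^c)+w^b-(1-\beta)w^c.$$
From (8) and (9) we get $\|\zeta\|\le\beta\gamma d_c/4+4\omega/\gamma$. Finally,
$$y^b-x^b=(1-\beta)(y^c-x^c)-\zeta+(y^b-y^c),$$
and (8) gives
$$d_b\le(1-\beta)d_c+\|\zeta\|+\kappa(\beta d_c+\|\zeta\|)\le\Big(1-\frac{\beta\gamma}{2}\Big)d_c+\frac{8\omega}{\gamma}.$$
The first assertion follows from $\beta\ge\gamma/8$. □

Put $K=150\gamma^{-3}$ and $\vartheta=1/(16K)$.

**Lemma 3.5.** *There is $C_0>0$, depending only on $\kappa$, with the following property. Suppose that $\{w^m\}$ is bounded, and put $\omega_k=\sup_{m\ge c_k}\|w^m\|$ and $\varepsilon_k=C_0(\omega_k+4^{-k})$. In every round with $c_k\ge m_0$,*
$$d_{c_{k+1}}\le\vartheta d_{a_k}+\varepsilon_k,\tag{10}$$
$$\|z^m-z^{a_k}\|\le Kd_{a_k}+\varepsilon_k\qquad(b_k\le m\le c_{k+1}),\tag{11}$$
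$$\|z^m-z^{a_k}\|\le Kd_{a_k}+\varepsilon_k+2\|z^{c_k}-z^{a_k}\|\qquad(c_k\le m\le b_k).\tag{12}$$

*Proof.* Write $a,b,c$ for $a_k,b_k,c_k$. The symbol $\mathcal E$ denotes quantities bounded by $\omega_k+4^{-k}$ times a constant depending only on $\kappa$.

If $b>c$, Lemma 3.3 on the interval from $c+1$ to $b$ and the admissibility of $b$ give
$$\|x^b-x^a\|\le d_a/\gamma+\mathcal E.$$
If $b=c$, then $b=a$ and this is trivial. In both cases (8) yields
$$\|z^b-z^a\|\le2d_a/\gamma+\mathcal E,\qquad d_b\le d_a+2\|x^b-x^a\|\le3d_a/\gamma+\mathcal E.\tag{13}$$

By Lemma 3.4, the residual after $l\le N$ blocks is at most $(1-\gamma^2/16)^ld_b+\mathcal E$. For $l=N$, (5) and (13) bound this by $3\cdot10^{-4}\gamma^3d_a+\mathcal E$. Since $\vartheta=\gamma^3/2400$, we obtain (10).

Adding the displacement bounds of Lemma 3.4 over the blocks gives
$$\|z^m-z^b\|\le48\gamma^{-2}d_b+\mathcal E\qquad(b\le m\le c_{k+1}).$$
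With (13) this proves (11), because $144\gamma^{-3}+2\gamma^{-1}\le K$.

For (12), the case $m=c$ is trivial. By (6), $\|\xi^c\|\le2\omega_k$. Hence (3) and Proposition 3.1(ii) give
$$\|x^{c+1}-x^a\|\le\|z^c-z^a\|+d_a+2\omega_k.$$
For $c<m\le b$, Lemma 3.3 and (8) now give $\|z^m-z^a\|\le2\|z^c-z^a\|+4d_a/\gamma+\mathcal E$. □

**Theorem 3.6.** *Let the $E_{i,j}$ be real Banach spaces, and assume (A1)–(A3) and (2). Let $\alpha_m\in(0,1]$ with $\sum_m\alpha_m=\infty$. Let $\{z^m\}$ be any sequence generated by Algorithm 3.2, and put $\omega=\limsup_{m\to\infty}\|w^m\|$, with $w^m$ defined by (6).*

(i) *If $\omega<\infty$, there is a solution $z^*$ of (1) such that*
$$\limsup_{m\to\infty}\|z^m-z^*\|\le C\omega,$$
*where $C$ depends only on $\kappa$.*

(ii) *Every solution $z^*$ satisfies $\limsup_{m\to\infty}\|z^m-z^*\|\ge\omega/2$. This holds for every sequence satisfying (3), whatever the selections.*

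*In particular, $(x^m,s^m,t^m)$ converges strongly to a solution of the SEMNVI (1) if and only if $w^m\to0$.*

*Proof.* (i) We apply (10)–(12) only to rounds with $c_k\ge m_0$. The numbers $\varepsilon_k$ decrease to $\varepsilon=C_0\omega$. Call a checkpoint *permanent* if it is never deleted. By construction, consecutive checkpoints in the list have the form
$$(a,r),\ (\bar a,r/2)\qquad\text{with}\quad\|z^{\bar a}-z^a\|\le r.\tag{14}$$

*Step 1. There is a permanent checkpoint, and infinitely many rounds succeed.*

Suppose that the list is emptied infinitely often. By (10), the residuals of the successive first checkpoints remain bounded. Their radii double at each replacement. By (11), a sufficiently late first checkpoint therefore cannot fail a test, a contradiction. So the first checkpoint is eventually permanent. From then on each failure shortens the list, and hence infinitely many rounds succeed.

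*Step 2. If round $k$ succeeds, then*
$$d_{a_k}\le4r_k+2\varepsilon_k.\tag{15}$$
*If also $r_k\ge12K\varepsilon_k$, the checkpoint appended in this round is permanent.*

Since $d$ is $2$-Lipschitz, success and (10) give
$$d_{a_k}\le d_{c_{k+1}}+2r_k\le\vartheta d_{a_k}+\varepsilon_k+2r_k.$$
As $\vartheta\le1/2$, this proves (15). A second use of (10) gives $d_{c_{k+1}}\le4\vartheta r_k+2\varepsilon_k$.

Now let $r_k\ge12K\varepsilon_k$, and consider any later round $l$ in which $(c_{k+1},r_k/2)$ is the last checkpoint. By (11),
$$\|z^{c_{l+1}}-z^{c_{k+1}}\|\le K(4\vartheta r_k+2\varepsilon_k)+\varepsilon_l\le\frac{r_k}{4}+3K\varepsilon_k\le\frac{r_k}{2}.$$
Every such round succeeds, so this checkpoint is never deleted.

*Step 3. For every $\tau>12K\varepsilon$ there is a permanent checkpoint of radius at most $\tau$.*

Let $(a,r)$ be permanent with $r>12K\varepsilon$. We show that there is a permanent checkpoint of radius $r/2$. If $(a,r)$ is last in infinitely many rounds, all of them succeed, and Step 2 applies to a sufficiently late one. Otherwise, from some round on, $(a,r)$ is never last. The checkpoint directly after it is then never deleted, and it has radius $r/2$. Starting from Step 1 and repeating this argument proves the claim.

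*Step 4. For every $\tau>12K\varepsilon$ there is a solution $z^*$ with $\limsup\|z^m-z^*\|\le44K\tau$.*

Take a permanent checkpoint $(a,r)$ with $r\le\tau$. For all large $k$ we have $\varepsilon_k\le\tau/2$, and (14) gives
$$r_k\le\tau,\qquad\|z^{a_k}-z^a\|\le2\tau.$$
In a late successful round, (15) gives $d_{a_k}\le5\tau$. Hence $d_a\le9\tau$, and consequently $d_{a_k}\le13\tau$ for *all* large $k$. By (11),
$$\|z^m-z^a\|\le13K\tau+\tfrac12\tau+2\tau\le14K\tau\qquad(b_k\le m\le c_{k+1}).$$
In particular $\|z^{c_k}-z^{a_k}\|\le(14K+2)\tau$ for large $k$. Then (12) gives
$$\|z^m-z^a\|\le14K\tau+2(14K+2)\tau\le43K\tau\qquad(c_k\le m\le b_k).$$
By Proposition 3.1(iii), there is a solution within $18\tau/\gamma\le K\tau$ of $z^a$. This proves the claim.

If $\omega>0$, take $\tau=13K\varepsilon$ to obtain (i) with $C=572K^2C_0$. If $\omega=0$, Step 4 holds for every $\tau>0$. Then $\{z^m\}$ is a Cauchy sequence whose distance to the closed solution set tends to zero, so it converges to a solution.

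(ii) Let $z^*=(x^*,s^*,t^*)$ be a solution. We may assume that $L=\limsup\|z^m-z^*\|$ is finite. Since $\Phi(z^*)=x^*$, we have $\limsup\|y^m-x^*\|\le L$. By (7) and Lemma 2.5, $\limsup\|x^m-w^m-x^*\|\le L$. Therefore $\omega\le2L$. □

**Corollary 3.7.** *Under the assumptions of Theorem 3.6, the following hold.*

(i) *If $\alpha_m\equiv\alpha$, then $\{z^m\}$ converges strongly to a solution if and only if $\xi^m\to0$.*

(ii) *If $\xi^m=\alpha_me^m+\tilde e^m$ with $e^m\to0$ and $\sum_m\|\tilde e^m\|<\infty$, then $\{z^m\}$ converges strongly to a solution.*

(iii) *If $\alpha_m=1/(m+1)$ and $\xi^m=\alpha_me^m$, then $\{z^m\}$ converges strongly to a solution if and only if $m^{-1}\sum_{l<m}e^l\to0$. This happens almost surely when the $e^m$ are independent, identically distributed and Bochner integrable with mean zero.*

*Proof.* In (i), formula (6) and Lemma 2.5 show that $w^m\to0$ if and only if $\xi^m\to0$.

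In (ii), the contribution of the $e^m$ to $w^m$ tends to zero by Lemma 2.5. The remaining contribution is $\sum_{l<m}\tilde e^l\prod_{l<j<m}(1-\alpha_j)$, which tends to zero by dominated convergence.

In (iii), $w^m=m^{-1}\sum_{l<m}e^l$. The last assertion is Mourier's strong law of large numbers [9]: averages of independent, identically distributed, Bochner integrable random vectors converge almost surely in norm to their mean. □

If the order of decay of the errors is known, the freedom in the choice of $b_k$ can be used to obtain the same order for the iterates. The next result covers, for example, the orders $m^{-\beta}$ and $(\log m)^{-\beta}$ for every $\beta>0$.

**Theorem 3.8.** *Assume (A1)–(A3) and (2), and let $\alpha_m\equiv\alpha\in(0,1]$. Let $\varphi_m>0$ be nonincreasing and tend to zero, with $\varphi_{2m}\ge\nu\varphi_m$ for some $\nu>0$. In Algorithm 3.2, let $b_k$ be the least admissible index with $\varphi_{b_k}\le4^{-k}$. If $\|\xi^m\|=O(\varphi_m)$, then there is a solution $z^*$ such that*
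$$\|z^m-z^*\|=O(\varphi_m).$$

*Proof.* By Corollary 3.7(i), $\{z^m\}$ converges to a solution $z^*$. The assumptions on $\varphi$ imply that $\varphi_m$ is bounded below by a positive multiple of a negative power of $m$. Splitting the sum $w^m=\sum_{l<m}(1-\alpha)^{m-1-l}\xi^l$ at $l=m/2$ therefore gives $\|w^m\|=O(\varphi_m)$. Since $c_k\ge b_{k-1}$, it follows that $\varepsilon_k=O(4^{-k})$.

On the other hand, $r_k\ge2^{-k}$. By Steps 1 and 2 of the preceding proof, there are arbitrarily late successful rounds, and every sufficiently late one appends a permanent checkpoint. The following round must then succeed too. Thus all late rounds succeed, and $a_k=c_k$ for large $k$.

Since $\vartheta<1/4$, (10) gives $d_{c_k}=O(4^{-k})$. By (11) and (12), $\|z^m-z^{c_k}\|=O(4^{-k})$ throughout round $k$. Summing over the later rounds, we obtain
$$\|z^m-z^*\|=O(4^{-k})\qquad(c_k\le m\le c_{k+1}).\tag{16}$$

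Let $\mu_k$ be the least index with $\varphi_{\mu_k}\le4^{-k}$. This sequence is nondecreasing, and it grows at least exponentially by the lower bound on $\varphi$. The sequence $\{x^m\}$ is bounded and the blocks have bounded length. Hence, for some constant $L$,
$$c_{k+1}\le\max\{\mu_k,\ c_k+L(k+1)\}+L.$$
Induction gives $c_{k+1}\le\mu_k+O(k^2)$, which is at most $2(\mu_k-1)$ for large $k$. Therefore $\varphi_m\ge\nu\varphi_{\mu_k-1}>\nu4^{-k}$ for $m\le c_{k+1}$. Together with (16), this completes the proof. □

**Remark 3.9.** The order in Theorem 3.8 is optimal among all selection rules. Indeed, (3) gives
$$\|\xi^m\|\le\|z^{m+1}-z^*\|+\|z^m-z^*\|$$
for every solution $z^*$. If the assumed order $\varphi_m$ is wrong but $\xi^m\to0$, the iterates still converge by Corollary 3.7(i).

**Remark 3.10.** The arguments above also apply to any $\kappa_0$-Lipschitz mapping $T:E\to CL(E)$ with $0<\kappa_0<\kappa<1$. Take $z=(x,t)$, $\|z\|=\max\{\|x\|,\|t\|/\kappa_0\}$ and $\Phi(z)=t$, and let $\Gamma$ be the graph of $T$. Proposition 3.1 and (8) then hold, with fixed points of $T$ as solutions. This gives a multi-valued counterpart of Ostrowski's theorem for the iteration $x^{m+1}=(1-\alpha_m)x^m+\alpha_mt^m+\xi^m$, with $t^m\in T(x^m)$ selected by Algorithm 3.2.

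## 4. Remarks on Nadler's selection rule

In this section $\alpha_m\equiv\alpha\in(0,1]$. We first show what remains true for the rule $\pi(m)=m-1$ used in [2].

**Theorem 4.1.** *Assume (A1)–(A3) and (2). Let $\{z^m\}\subset\Gamma$ satisfy (3)–(4) with $\pi(m)=m-1$. If*
$$\xi^m\to0\qquad\text{and}\qquad\sum_m\|\xi^{m+1}-\xi^m\|<\infty,\tag{17}$$
*then $\{z^m\}$ converges strongly to a solution of (1).*

*Proof.* By (3) and (8), for $m\ge m_0$,
$$\|x^{m+1}-x^m\|\le(1-\alpha\gamma)\|x^m-x^{m-1}\|+\|\xi^m-\xi^{m-1}\|.$$
Summation gives $\sum_m\|x^{m+1}-x^m\|<\infty$, and then $\sum_m\|z^{m+1}-z^m\|<\infty$ by (8). The limit belongs to $\Gamma$, and passing to the limit in (3) shows that its residual is zero. □

**Remark 4.2.** Theorem 4.1 contains [2, Theorem 3.9]. The assumptions of that theorem and of its algorithm imply (A1)–(A3) and (17), with $\ell_i$ supplied by estimates (11)–(12) of [2]. Condition (8) of [2], read with the constants produced by its proof, says that every column sum of $Q$ is less than one. This implies (2). The converse fails, as triangular matrices show.

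Condition (2) cannot be weakened in terms of $Q$ alone. Let $Q$ be any nonnegative matrix with $\rho(Q)\ge1$. Take all spaces equal to $\mathbb R$, and let
$$\eta_i(x,y)=x-y,\quad M_i=I,\quad H_i=A_i=P_i=0,\quad T_i(x)=\{x\},\quad f_i=1,\quad F_i(t)=\sum_jq_{ij}|t_j|.$$
This system has matrix $Q$ and reads $x_i=1+\sum_jq_{ij}|x_j|$. A solution would be a positive vector with $(Qx)_i<x_i$ for all $i$, which forces $\rho(Q)<1$.

To examine (17) we use the following *model systems*. Let $E$ and $V$ be real Banach spaces and $W$ a real Hilbert space. Let $T:E\to CL(V)$ be $1$-Lipschitz and $G:V\to W$ be $\frac12$-Lipschitz. Take $n=2$ and
$$E_{1,1}=E,\quad E_{2,1}=W,\quad E_{1,2}=V,\quad E_{2,2}=\mathbb R,\quad T_1=T,\quad F_2(t_1,t_2)=G(t_1).$$
Let $H_i,A_i,P_i,g_i,f_i,F_1$ vanish, and let $S_1,S_2,T_2$ have the constant value $\{0\}$. Put $p_i=I$, $\eta_i(x,y)=x-y$, $\lambda_i=1$ and $M_2=I$. If $E$ is a Hilbert space, take $M_1=I$. Otherwise take the normal cone to $\{0\}$, so that $M_1(0)=E^*$ and $M_1(x)=\emptyset$ for $x\ne0$.

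Here $\sigma_i=\theta_i=1$, and the Lipschitz constants of the constant mappings can be taken positive and arbitrarily small. Thus (A1)–(A3) hold and the column sums of $Q$ are less than one. For errors $\xi^m=(\zeta^m,0)$, iteration (3) becomes
$$x_1^{m+1}=(1-\alpha)x_1^m+\zeta^m,\qquad x_2^{m+1}=(1-\alpha)x_2^m+\alpha G(t_1^m),\qquad t_1^m\in T(x_1^m).\tag{18}$$
Any null sequence can be realized as $\{x_1^m\}$ by errors tending to zero. Moreover, if $\{G(t_1^m)\}$ diverges, so does $\{x_2^m\}$.

**Proposition 4.3.** *Let $E$ be a real Banach space. There is a model system with the following property. For every $\zeta^m\to0$ in $E$ with $\sum_m\|\zeta^{m+1}-\zeta^m\|=\infty$, some run of (3)–(4) with $\pi(m)=m-1$ and $\xi^m=(\zeta^m,0)$ has divergent $\{x^m\}$.*

*Proof.* Give $V=E\times\mathbb R$ the maximum norm, and put
$$W=\mathbb R,\qquad T(x)=\{x\}\times[-1,1],\qquad G(x,u)=u/2.\tag{19}$$
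Then $\widehat H(T(x),T(y))=\|x-y\|$. By Lemma 2.5, $x_1^m\to0$. The differences $\Delta^m=x_1^{m+1}-x_1^m$ satisfy
$$\zeta^m-\zeta^{m-1}=\Delta^m-(1-\alpha)\Delta^{m-1}.$$
Hence $L_m=\sum_{l<m}\|\Delta^l\|$ tends to infinity, with increments tending to zero. The selections $t_1^m=(x_1^m,\sin L_m)$ satisfy (4), and $\{G(t_1^m)\}$ diverges. □

Proposition 4.3 exploits the freedom left by (4). In the next example no choice of selections avoids divergence, not even the choice of nearest points.

**Theorem 4.4.** *For every $\alpha\in(0,1]$ there are a model system in Euclidean spaces with compact-valued $T$, a starting point $x^0$, and errors with $\|\xi^m\|=O(1/m)$, such that the following holds. In every run of (3)–(4) with $\pi(m)=m-1$, the cluster points of $\{x^m\}$ form a circle.*

*Proof.* Take $E=\mathbb R$, $V=W=\mathbb R^2=\mathbb C$ and $G(t)=t/2$. For $k\ge1$ put $h_k=2\pi\,3^{-k}$, and define
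$$\Theta(x)=\begin{cases}\mathbb R,&x\le0,\\ x+h_k\mathbb Z,&h_k\le x\le2h_k,\\ 3h_k\mathbb Z+\{0,\ 3h_k-x,\ x-3h_k\},&2h_k\le x\le3h_k,\\ 2\pi\mathbb Z,&x\ge2\pi.\end{cases}$$
The formulas agree at common endpoints, and each is $1$-Lipschitz in $x$. Also $\widehat H(\Theta(x),\mathbb R)\to0$ as $x\downarrow0$. Hence $T(x)=\{e^{\mathrm i\psi}:\psi\in\Theta(x)\}$ is compact-valued and $1$-Lipschitz on $\mathbb R$.

We prescribe $\{x_1^m\}$ in stages $k=1,2,\dots$. Stage $k$ consists of $3^k$ repetitions of the four values
$$h_k,\qquad\tfrac54h_k,\qquad\tfrac32h_k,\qquad\tfrac74h_k.$$
In stage $k$ we have $m<6\cdot3^k$ and $0<x_1^m<2h_k$. Thus $x_1^m=O(1/m)$, and the errors defined by (18) are $O(1/m)$.

Let $m$ and $m+1$ belong to stage $k$. Then $T(x_1^m)$ is the vertex set of a regular $3^k$-gon, and $T(x_1^{m+1})$ is its rotation through $h_k/4$. Their Hausdorff distance is $2\sin(h_k/8)$, so (4) requires
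$$|t_1^{m+1}-t_1^m|\le4\sin(h_k/8).$$
Every point of $T(x_1^{m+1})$ other than $e^{\mathrm ih_k/4}t_1^m$ has distance from $t_1^m$ at least
$$2\sin(3h_k/8)=2\sin(h_k/8)\big(3-4\sin^2(h_k/8)\big)>4\sin(h_k/8),$$
since $h_k/8\le\pi/12$. Therefore $t_1^{m+1}=e^{\mathrm ih_k/4}t_1^m$. During stage $k$ the points $t_1^m$ visit all vertices of a regular polygon with $4\cdot3^k$ vertices. Their cluster set is thus the unit circle.

By (4), $|t_1^{m+1}-t_1^m|\le2|x_1^{m+1}-x_1^m|\to0$, including at the passages between stages. By (18),
$$x_2^{m+1}-\tfrac12t_1^{m+1}=(1-\alpha)\big(x_2^m-\tfrac12t_1^m\big)-\tfrac12(t_1^{m+1}-t_1^m).$$
Lemma 2.5 gives $x_2^m-\frac12t_1^m\to0$. The cluster set of $\{x^m\}$ is therefore $\{0\}\times\{y:|y|=\frac12\}$. □

This example satisfies all the hypotheses of [2, Theorem 3.9] except the bounded variation of the errors. The exponent is the borderline one, since errors of order $m^{-\beta}$ with $\beta>1$ satisfy (17). On the same system and with the same errors, Algorithm 3.2 converges, and Theorem 3.8 with $\varphi_m=1/(m+1)$ gives the rate $O(1/m)$.

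Finally, the reference indices in (4) must depend on the iterates, as they do in Algorithm 3.2.

**Proposition 4.5.** *Let the indices $\pi(m)\in\{0,\dots,m-1\}$ be prescribed in advance. For the model system (19) with $E=\mathbb R$, there are errors $\xi^m\to0$ and a run of (3)–(4) for which $\{x^m\}$ diverges.*

*Proof.* Regard $\pi(m)$ as the parent of $m$ in a tree rooted at $0$. By (18), it suffices to find $\chi_m\to0$ and a divergent sequence $u_m\in[-1,1]$ with
$$|u_m-u_{\pi(m)}|\le|\chi_m-\chi_{\pi(m)}|\qquad(m\ge1).$$
We then take $x_1^m=\chi_m$ and $t_1^m=(\chi_m,u_m)$.

Suppose that some vertex $a$ has infinitely many children. Put $\chi_a=1$ and $\chi_m=0$ for $m\ne a$. Put $u_0=0$, give the children of $a$ the values $0$ and $1$ alternately, and put $u_m=u_{\pi(m)}$ at all other vertices. Since $u_a=0$, these sequences have the required properties.

Otherwise, König's lemma gives an infinite branch $0=j_0<j_1<\cdots$ with $\pi(j_{l+1})=j_l$. Put $\chi_{j_l}=(-1)^l/(l+1)$, and $\chi_m=0$ off the branch. Define
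$$L_0=0,\qquad L_m=L_{\pi(m)}+|\chi_m-\chi_{\pi(m)}|,\qquad u_m=\sin L_m.$$
Along the branch, $L_m$ tends to infinity with increments tending to zero. Hence $\{u_m\}$ diverges. □
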